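# Robust matrix completion from every sampling pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust matrix completion (RMC), a low rank matrix has to be reconstructed from a partial list of its entries that contains outliers. Guarantees for efficient RMC methods typically need the observed positions to be random, or to cover nearly the whole matrix. We give a method, denoted PATCH, that applies to every sampling pattern $\Omega$. Let $R(\Omega)$ be the largest rank at which $\Omega$ determines a generic matrix up to finitely many choices, given clean data and unlimited computation. We prove that PATCH exactly recovers a matrix with random singular subspaces and rank up to $R(\Omega)/\mathrm{polylog}(n)$, even if an adversary overwrites a random fraction $\alpha<1/2$ of the observations. The rank is optimal for each pattern up to the polylogarithmic factor, and the threshold $1/2$ is optimal. We also allow the adversary to choose the positions of the outliers, provided they form a small enough share of every cut of the observation graph. The guarantees do not depend on the condition number, and only an upper bound on the rank is needed.

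## 1 Introduction

Let $X=L^*+S^*\in\mathbb R^{n_1\times n_2}$, where $L^*$ has rank $r$ and $S^*$ is a corruption matrix. In the RMC problem we see the entries of $X$ in a set $\Omega\subseteq[n_1]\times[n_2]$, called the pattern, and wish to find $L^*$. The pattern is often dictated by the application. In structure from motion it is a band, and in rating data its degrees are far from uniform. We ask on which patterns outliers can be corrected efficiently.

**Related work.** Under uniform random sampling, RMC is solved by convex programs (Candès et al., 2011; Chen et al., 2013) and by iterative methods (Yi et al., 2016; Cherapanamjeri et al., 2017). Without outliers, the optimal sampling rate was recently attained by Hariri (2026a,b) and Yan et al. (2026). Our starting point is the Gauss–Newton method RGNMR of Vaknin Laufer and Nadler (2025). In their simulations it copes with ill-conditioning, an overestimated rank, and band or power law patterns. Their theorems assume uniform sampling and the exact rank, and they deteriorate with the condition number.

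For fixed patterns, algebraic and rigidity methods describe when a generic matrix is determined (Singer and Cucuringu, 2010; Király et al., 2015), also in the presence of outliers (Ashraphijuo et al., 2018). They do not provide an efficient decoder for general patterns. Efficient exact completion is known for strong expanders and related graphs (Bhojanapalli and Jain, 2014; Lee et al., 2023), and for chains of fully observed blocks (Bishop and Yu, 2014). Chatterjee (2020) characterizes the dense patterns that allow approximate completion.

**Limitations of existing guarantees.** None of these works corrects outliers efficiently on a general pattern. A pattern may determine the matrix while being sparse, irregular, poorly expanding and free of fully observed blocks. The natural benchmark is therefore the information limit of the pattern itself.

**Our contributions.** We show that this limit can nearly be reached in the presence of outliers. Theorem 3.1 treats outliers with random positions and adversarial values, at any rate below $1/2$. On every pattern, robustness and efficiency together cost only a polylogarithmic factor in the rank. Theorem 3.2 treats adversarial positions and values. It replaces the usual bound on the outliers in each row and column by a bound in each cut. Proposition 3.3 gives the corresponding impossibility statements.

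## 2 The PATCH algorithm

We view $\Omega$ as a bipartite graph whose $n=n_1+n_2$ vertices are the rows and columns. Its maximal degree is $\Delta$. For a vertex set $U$, the cut $\delta(U)$ consists of the edges with exactly one end in $U$.

A *patch* is a set of rows and columns on whose intersection the matrix has been reconstructed. Patches may overlap. An edge is *open* if no patch contains both of its ends. PATCH has an integer parameter $1\le s\le\Delta$, and we put $\nu=\Delta/s$ and $\gamma=1/(512\log_2^2n)$. Starting with no patches, it performs three kinds of steps.

**Merge.** The *row overlap* of a family $\mathcal B$ of patches is the sum of their numbers of rows, minus the number of rows in their union. The family is *row-dense* if $|\mathcal B|\ge2$ and its row overlap is at least $\frac s8(|\mathcal B|-1)$. We replace an inclusion-minimal row-dense family by its union. Each column is extended to all rows of the union by a linear system: its restriction to every patch of $\mathcal B$ must lie in the column space of that patch. Column-dense families are treated symmetrically.

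**Attach.** If a row has at least $s$ open edges into a patch, we add it to the patch. Its entries are the vector in the row space of the patch that best fits $X$ on these edges in the $\ell_1$ norm. Columns are treated symmetrically.

**Solve a core.** Let $E$ be a nonempty set of open edges, spanning rows $I$ and columns $J$. Suppose $I\cup J$ is partitioned into *nodes*. A node is either a single *free* vertex or a *block*, which is a set of rows, or of columns, of one patch. Let $E(a)$ be the set of edges of $E$ at node $a$, and $d_a=|E(a)|$. Let $d_v$ be the degree of vertex $v$ in $E$, and $e(v,a)$ the number of edges of $E$ from $v$ to $a$. We call $E$ a *core* if:

- **(C1)** $e(v,a)\le d_a/s$ for every vertex $v$ and node $a$.
- **(C2)** For every block $a$, $d_a\ge s^2$, and $d_v\le d_a/s$ for all $v\in a$.
- **(C3)** The random walk on the multigraph of nodes has second largest eigenvalue at most $1-\gamma$.
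- **(C4)** Each $E(a)$ lies in a cut of $\Omega$ with at most $48\nu d_a$ edges.

Let $\mathcal L\subseteq\mathbb R^{I\times J}$ be the following subspace. On each row block, every column must lie in the column space that the patch prescribes for those rows, and symmetrically for column blocks. With $D_I,D_J$ the diagonal matrices of the degrees $d_v$, we solve
$$\min_{L\in\mathcal L}\ \|D_I^{1/2}LD_J^{1/2}\|_*+\lambda\sum_{ij\in E}|L_{ij}-X_{ij}|,\tag{1}$$
and add $I\cup J$ as a new patch.

The choice of steps depends only on $\Omega$ and $s$. We call the resulting sequence the *plan*.

> **Algorithm 1 (PATCH).**
> **Input:** the entries of $X$ on $\Omega$, a rank bound $\bar r\ge r$, and a margin $\beta\in(0,1]$.
> 1. For each $s$, compute the plan: merge if possible, otherwise attach if possible, otherwise look for a core. The plan *completes* when a patch contains all vertices, and *fails* if no core is found.
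> 2. Take the largest $s$ whose plan completes.
> 3. Execute this plan with $\lambda=8\beta^{-1}\sqrt{\bar r}\log^2n$, and return the final patch.

**Remark 2.1.** The function $\frac s8|\mathcal B|-\text{overlap}(\mathcal B)$ is submodular. Minimizing it over the families that contain a given pair detects dense families, and deleting patches one at a time finds a minimal one. Thus the plan is computed in polynomial time. Executing it takes at most $n^2$ steps, each a linear system, a linear program or a semidefinite program of polynomial size.

### 2.1 Finding a core

We use a variant of the expander decomposition of Kannan et al. (2004). Let $E_0$ be the set of open edges. If there is exactly one patch and it has at least $512s$ vertices, remove from $E_0$ the edges that touch it.

Every vertex that lies in a patch and has at most $8s$ edges in $E_0$ is assigned to one patch containing it. The rows assigned to a patch $B$ form a block, and so do the columns. These blocks get the threshold $8s^2+|\delta(B)|/(48\nu)$. All other vertices are free and get the threshold $s$.

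Now repeat two operations as long as either applies:

1. Delete a node whose degree is below its threshold.
2. If a connected component of the node graph violates (C3), use Cheeger's inequality to find a node set with at most half its volume and with boundary at most $\sqrt{2\gamma}$ times the volume of the set. Delete this boundary. Here volume is the sum of degrees.

Return any remaining component, without its isolated vertices.

## 3 Recovery guarantees

**Notations.** Let $R=R(\Omega)$ be the largest $k\le\min(n_1,n_2)$ with the following property: for generic $U\in\mathbb R^{n_1\times k}$ and $V\in\mathbb R^{n_2\times k}$, no nonzero matrix of the form $\dot UV^\top+U\dot V^\top$ vanishes on $\Omega$. This is the Jacobian criterion for a generic matrix of rank $k$ to have finitely many completions of that rank (Király et al., 2015). The property passes to smaller $k$, by taking subsets of the columns of $U$ and $V$. We denote by $\Lambda_*$ the support of $S^*$ in $\Omega$.

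**Assumptions.** The first assumption is the random orthogonal model of Candès and Recht (2009). The other two are alternative models for the outliers.

**Assumption 1.** $L^*=U^*\Sigma V^{*\top}$, where $U^*,V^*$ are independent and uniformly distributed among matrices with $r$ orthonormal columns, and $\Sigma$ is an arbitrary positive diagonal matrix.

**Assumption 2 (random positions).** Each observed entry is marked with probability at most $\alpha$, independently of the other marks and of $L^*$. An adversary who sees $L^*$ and the marks chooses any $S^*$ supported on the marked entries.

**Assumption 3 (adversarial positions).** $|\Lambda_*\cap\delta(U)|\le\alpha|\delta(U)|$ for every vertex set $U$.

**Main theorems.** In both theorems, $C$ is a large enough absolute constant.

**Theorem 3.1.** *Let $\Omega$ be any pattern. Suppose Assumptions 1 and 2 hold with $\alpha<1/2$, let $\beta=1-2\alpha$, and assume*
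$$R(\Omega)\ \ge\ C\beta^{-2}\,\bar r\log^Cn .$$
*Then with probability at least $1-n^{-10}$, PATCH returns $L^*$ for every choice of the adversary.*

**Theorem 3.2.** *Let $\Omega$ be any pattern, let Assumption 1 hold, and assume*
$$R(\Omega)\ge C\sqrt\Delta\,(\bar r\log n)^C,\qquad \alpha\le\frac{R(\Omega)}{\Delta}\,(\bar r\log n)^{-C}.$$
*Then with probability at least $1-n^{-10}$ over $L^*$, PATCH with $\beta=1$ returns $L^*$ simultaneously for all $S^*$ that satisfy Assumption 3.*

**Proposition 3.3.** *Let $\Omega$ be any pattern and let Assumption 1 hold.*

1. *If $r>R(\Omega)$, then almost surely infinitely many matrices of rank $r$ agree with $L^*$ on $\Omega$.*
2. *Under Assumption 2 with $\alpha=1/2$, there is an adversary against which no estimator succeeds with probability above $1/2$.*
3. *If $\Lambda_*$ contains at least half of a nonempty cut, then for suitable outlier values another matrix of rank $r$ fits at least as many observations as $L^*$.*

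**Remark 3.1.** The proof of Theorem 3.1 also covers a majority of outliers, if their signs are fair coins. Each entry may then be corrupted independently with probability $1-\beta$, with adversarial magnitudes. For fully observed matrices this phenomenon is due to Ganesh et al. (2010).

**Remark 3.2.** Assumption 1 cannot be replaced by incoherence. A fixed pattern that works for all incoherent square matrices of rank two must contain a constant fraction of the entries (Bhojanapalli and Jain, 2014; Hariri, 2026b).

**Comparison to other recovery guarantees.** Table 1 lists conditions for square matrices. The earlier results in it hold for deterministic matrices under incoherence assumptions, whereas ours hold for random matrices and deterministic patterns.

*Table 1. Here $p$ is the sampling probability and $\kappa$ the condition number. Constants, logarithms and incoherence parameters are omitted.*

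| Result | Pattern | Requirement | Outliers |
|---|---|---|---|
| Chen et al. (2013) | uniform random | $pn\ge r$ | random, constant rate |
| Cherapanamjeri et al. (2017) | uniform random | $pn\ge r^2$ | $1/r$ per row and column |
| Vaknin Laufer and Nadler (2025), local | uniform random | $pn\ge r^2\kappa^2$ | $1/(r\kappa)$ per row and column |
| Bhojanapalli and Jain (2014) | nearly Ramanujan | $\Delta\ge r^2$ | none |
| Theorem 3.1 | any | $R\ge r$ | random positions, any fixed rate below $1/2$ |
| Theorem 3.2 | any | $R\ge\sqrt\Delta\, r^C$ | $R/(\Delta r^C)$ per cut |

For example, the band $|i-j|\le w$ has $R\ge w$ and $\Delta\le2w+1$. Theorem 3.1 then needs only $w\ge r\,\mathrm{polylog}(n)$, and Theorem 3.2 tolerates a fraction $(r\log n)^{-C}$ of every cut. On a graph of constant conductance, Assumption 3 is equivalent, up to a constant factor in $\alpha$, to the usual bound for rows and columns.

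## 4 Limitations and future research

We made no attempt to optimize the exponent $C$. We treat the convex programs as solved exactly, and do not analyze rounding errors or additive noise.

Theorem 3.2 is less sharp than Theorem 3.1. It loses a polynomial in $r$, and it weakens when $R$ is much smaller than $\Delta$. Removing these losses is left open. It would also be useful to replace (1) by Gauss–Newton iterations, which should be much faster.

## References

- Ashraphijuo, M., Aggarwal, V., and Wang, X. (2018). On deterministic sampling patterns for robust low-rank matrix completion. *IEEE Signal Process. Lett.*
- Bhojanapalli, S. and Jain, P. (2014). Universal matrix completion. *ICML*.
- Bilu, Y. and Linial, N. (2012). Are stable instances easy? *Combin. Probab. Comput.*
- Bishop, W. and Yu, B. (2014). Deterministic symmetric positive semidefinite matrix completion. *NIPS*.
- Călinescu, G., Chekuri, C., and Vondrák, J. (2009). Disjoint bases in a polymatroid. *Random Struct. Algorithms*.
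- Candès, E., Li, X., Ma, Y., and Wright, J. (2011). Robust principal component analysis? *J. ACM*.
- Candès, E. and Recht, B. (2009). Exact matrix completion via convex optimization. *Found. Comput. Math.*
- Chatterjee, S. (2020). A deterministic theory of low rank matrix completion. *IEEE Trans. Inf. Theory*.
- Chen, Y., Jalali, A., Sanghavi, S., and Caramanis, C. (2013). Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory*.
- Cherapanamjeri, Y., Gupta, K., and Jain, P. (2017). Nearly optimal robust matrix completion. *ICML*.
- Ganesh, A., Wright, J., Li, X., Candès, E., and Ma, Y. (2010). Dense error correction for low-rank matrices via principal component pursuit. *ISIT*.
- Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*.
- Hariri, E. (2026a). Optimal matrix completion. arXiv:2611.40571.
- Hariri, E. (2026b). Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
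- Kannan, R., Vempala, S., and Vetta, A. (2004). On clusterings: good, bad and spectral. *J. ACM*.
- Király, F., Theran, L., and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. *JMLR*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lee, H., Mazumder, R., Song, Q., and Honorio, J. (2023). Matrix completion from general deterministic sampling patterns. arXiv:2306.02283.
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.*
- Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Vaknin Laufer, E. and Nadler, B. (2025). RGNMR: A Gauss-Newton method for robust matrix completion with theoretical guarantees. *NeurIPS*; arXiv:2505.12919.
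- Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.*
- Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., and Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
- Yi, X., Park, D., Chen, Y., and Caramanis, C. (2016). Fast algorithms for robust PCA via gradient descent. *NIPS*.

## A Proofs of Theorems 3.1 and 3.2

Below, $C,c>0$ are absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. Since $R\le n$, the hypotheses force $n$ to be large.

Give each vertex an independent vector $z_v\sim N(0,I_r)$, and let $Z_U$ have rows $z_v^\top$, $v\in U$. Write $Z_1,Z_2$ for the matrices of all rows and all columns, and $N_i=(Z_i^\top Z_i/n_i)^{-1/2}$. The frames $Z_iN_i/\sqrt{n_i}$ are uniformly distributed, so we may assume
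$$L^*_{ij}=z_i^\top\Sigma'z_j,\qquad \Sigma'=N_1\Sigma N_2/\sqrt{n_1n_2}.$$
If the patches are correct, then almost surely $\mathcal L$ consists of the matrices whose columns and rows have, on each block, the form $v\mapsto\langle\theta,z_v\rangle$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *The procedure of Section 2.1 returns only cores. Every patch has at least $s$ rows and $s$ columns, and every plan has at most $n^2$ steps. For $1\le s\le R/512$ we have $s\le\Delta$, and the plan completes.*

Thus PATCH uses some $s\ge\lfloor R/512\rfloor$. Put
$$\epsilon=\sqrt{r/s},\qquad\rho=r\log^2n.$$
From now on we assume $\epsilon\le\log^{-C_0}n$ for a large enough constant $C_0$, as holds in both theorems.

**Lemma A.2.** *Almost surely, merging correct patches gives a correct patch.*

The remaining lemmas concern one fixed core, and each holds with probability at least $1-n^{-15}$. For $H\in\mathcal L$ let $\hat H=D_I^{1/2}HD_J^{1/2}$. Let $\hat H_\perp$ be its two-sided projection onto the orthogonal complements of the column and row spaces of $\hat L^*$, where $L^*$ is restricted to $I\times J$. Define
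$$\|H\|_1=\sum_{e\in E}|H_e|,\qquad\mathcal N(H)=\|H\|_1+\|\hat H_\perp\|_*/\sqrt r .$$

**Lemma A.3.** *$\mathcal N$ is a norm on $\mathcal L$, and for all $H\in\mathcal L$,*
$$\|\hat L^*+\hat H\|_*-\|\hat L^*\|_*\ \ge\ \tfrac\gamma2\|\hat H_\perp\|_*-2\sqrt r\log^2n\,\|H\|_1 .$$

**Lemma A.4.** *Let $\phi_e$, $e\in E$, be random functions from $\{h\mapsto\pm|h|,\ h\mapsto\pm h\}$, independent of each other and of $z$. Then for all $H\in\mathcal L$,*
$$\Big|\sum_e(\phi_e-\mathbb E\phi_e)(H_e)\Big|\le\epsilon\log^Cn\ \mathcal N(H).$$

**Lemma A.5.** *Let $s\ge\sqrt\Delta\,\rho^{C}$ with $C$ large enough. Then for all $\alpha'>0$, all $\Lambda\subseteq E$ with $|\Lambda\cap E(a)|\le\alpha'd_a$ at every node, and all $H\in\mathcal L$,*
$$\sum_{e\in\Lambda}|H_e|\le\alpha'\rho^C\mathcal N(H).$$

### A.2 Proof of the theorems

The plan does not depend on the data. By a union bound, it suffices to show that each step, given correct patches, fails with probability at most $n^{-12}$. Merges are covered by Lemma A.2.

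Under Assumption 2, let $\phi_e(h)=-|h|$ if $e$ is marked and $\phi_e(h)=|h|$ otherwise. For every choice of the adversary,
$$|h-S^*_e|-|S^*_e|\ge\phi_e(h),\qquad\mathbb E\phi_e(h)\ge\beta|h|.\tag{2}$$
In the setting of Remark 3.1, (2) holds with $\phi_e(h)=-\mathrm{sign}(S_e^*)h$ on the outliers.

*Attach steps.* Suppose $v$ is attached using $d\ge s$ edges $uv$. A competitor differs from the truth by $u\mapsto\langle\theta,z_u\rangle$. For unit $\theta$, the sum $\sum_u\phi_{uv}(\langle\theta,z_u\rangle)$ has mean at least $\beta d\sqrt{2/\pi}$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), its largest deviation over unit $\theta$ has $L^t$ norm at most $C\sqrt{drt}$. Taking $t=20\log n$, with probability at least $1-n^{-20}$ the sum is at least $\beta d/2$ for all unit $\theta$. By (2) and homogeneity, the truth is the unique minimizer.

Under Assumption 3, the same bound with $\phi=|\cdot|$ gives $\sum_u|\langle\theta,z_u\rangle|\ge d/2$. At most $\alpha\Delta$ of these edges are corrupted. Except with probability $n^{-20}$, each contributes at most $\sqrt\rho$. As $2\alpha\Delta\sqrt\rho<s/2$, the conclusion is the same.

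*Core steps.* We claim that for all $H\in\mathcal L$,
$$\sum_{e\in E}\big(|H_e-S_e^*|-|S_e^*|\big)\ge\beta\|H\|_1-\eta\,\mathcal N(H).$$
Under Assumption 2, this follows from (2) and Lemma A.4, with $\eta=\epsilon\log^Cn$. Under Assumption 3, it follows from (C4) and Lemma A.5, with $\beta=1$ and $\eta=96\nu\alpha\rho^C$. In both cases the hypotheses give $\eta\le\beta/4$ and $\lambda\eta/\sqrt r\le\gamma/4$. Also $2\sqrt r\log^2n\le\lambda\beta/4$. By Lemma A.3, moving from $L^*$ to $L^*+H$ increases the objective (1) by at least
$$\tfrac\gamma4\|\hat H_\perp\|_*+\tfrac{\lambda\beta}2\|H\|_1,$$
which is positive for $H\ne0$. ∎

### A.3 Proof of Proposition 3.3

For part 1, restrict the sampling map to the manifold of matrices of rank $r$. Almost surely its differential has constant rank near $L^*$ and a nonzero kernel. By the constant rank theorem, the fiber has positive dimension.

For part 2, let the adversary negate the marked entries of the first row. The observations have the same law for $L^*$ and for $L^*$ with its first row negated, and this negation preserves Assumption 1.

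For part 3, negating the rows and columns in $U$ changes exactly the observed entries in $\delta(U)$. Let the outliers in this cut show the negated values. ∎

Part 3 shows that Assumption 3 is an analogue of the stability condition of Bilu and Linial (2012).

## B Proofs of Lemmas A.1 and A.2

### B.1 Proof of Lemma A.1

Properties (C2) and (C3) hold by construction. Property (C1) holds at free nodes by their threshold. It holds at blocks because no attach step is possible, so $e(v,a)<s$. For (C4), use $\delta(\{v\})$ at a free vertex and $\delta(B)$ at a block of the patch $B$.

Summing (C1) over nodes gives $d_v\le|E|/s$, so a core has at least $s$ vertices on each side. Attach and core steps close an open edge, and merges reduce the number of patches. Hence there are at most $2|\Omega|\le n^2$ steps. A vertex of degree below $R$ would give a nonzero tangent matrix vanishing on $\Omega$, so $R\le\Delta$.

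Now let $k=256s\le R/2$. Suppose that no patch contains all vertices and that no merge or attach step is possible. Let there be $N$ patches, $n_0$ vertices in no patch, and $m_0$ open edges. The sum $o$ of the row and column overlaps of the whole family is at most $\frac s4\max(N-1,0)$.

*There are many open edges.* Take generic $x_v\in\mathbb R^k$, and consider the velocities $(\dot x_v)$ with $\langle\dot x_i,x_j\rangle+\langle x_i,\dot x_j\rangle=0$ on $\Omega$. Since $k\le R$, they form a space of dimension $k^2$.

We construct such velocities as follows. On each patch $B$ choose $\dot x_i=A_Bx_i$ on rows and $\dot x_j=-A_B^\top x_j$ on columns. These choices span a space of dimension at least $k\min(k,|B|/2)$. Choose the remaining $n_0$ velocities freely. Agreement on overlaps imposes $ko$ linear conditions, and the open edges impose $m_0$. Therefore
$$\frac{m_0}k\ \ge\ n_0+\sum_B\min(k,|B|/2)-o-k.\tag{3}$$
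If no patch has $2k$ or more vertices, then $n_0+\sum_B|B|/2$ is at least $n/2\ge2k$ and at least $n_0+sN$. So (3) is at least $(n_0+sN)/4$. Otherwise (3) is at least $n_0+\frac34s(N-1)$, which gives the same bound if $N\ge2$. In these cases
$$m_0\ge64s(n_0+sN)>0.\tag{4}$$

In the remaining case there is a single patch with at least $512s$ vertices, and $m_0\ge kn_0>0$. Fewer than $sn_0$ open edges touch the patch. After their removal the blocks have no edges, and the count below applies with $N=0$ and $m_0=|E_0|$.

*Some edges survive.* An edge of $\delta(B)$ is either open or has its end in $B$ at a vertex shared with another patch. Thus, by (4),
$$\sum_B|\delta(B)|\le2m_0+2\Delta o\le3\nu m_0.$$
At most $m_0/(4s)$ vertices have degree above $8s$. Node deletions remove at most the sum of the thresholds, which is at most
$$sn_0+m_0/4+16s^2N+m_0/8\le5m_0/8.$$
Charge each Cheeger cut to the edge ends on its smaller side. An end is charged at most $\log_2(2m_0)\le2\log_2n$ times, since each time the volume of its component is at least halved. The cuts therefore remove at most $4m_0\sqrt{2\gamma}\log_2n=m_0/4$ edges. So at least $m_0/8$ edges remain. ∎

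### B.2 Proof of Lemma A.2

The lemma is a weak form of a theorem of Whiteley (1989). We give a direct proof by the random packing argument of Călinescu et al. (2009).

Let $\mathcal B$ be a minimal row-dense family whose union has $M$ rows. A feasible extension of a column equals $i\mapsto\langle\theta_B,z_i\rangle$ on each patch $B$, where $\langle\theta_B-\theta_{B'},z_i\rangle=0$ for all rows $i\in B\cap B'$. It suffices to show that these equations force all $\theta_B$ to be equal. Their rank is almost surely maximal, so we need only exhibit one choice of $z$ for which they do.

Partition $\mathcal B$ into $q\ge2$ classes, and let $q_i$ be the number of classes in which row $i$ appears. Then $\sum_i(q_i-1)$ is the overlap of $\mathcal B$ minus the overlaps of the classes. By minimality, it is at least $\frac s8(q-1)$.

Draw rows uniformly at random, and let each one link the patches that contain it. Each draw multiplies the expectation of (number of components minus one) by at most $1-s/(8M)$. After $\lfloor M/r\rfloor$ draws, the family is connected except with probability $n^2e^{-s/(16r)}<1/r$. A random set of that size does at least as well. Hence there are $r$ disjoint sets of rows, each of which connects $\mathcal B$. Let $z_i$ be the $j$th standard basis vector on the $j$th set. ∎

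## C Proofs of Lemmas A.3, A.4 and A.5

Fix a core with $m=|E|$ edges. We write $\mathrm{av}_a$ for the average over the edges $uv\in E(a)$, where $v$ denotes the end in $a$.

### C.1 Auxiliary lemmas

We write $Y\prec\sigma$ if $(\mathbb E|Y|^t)^{1/t}\le Ct^C\sigma$ for all $t\ge\log n$. This relation respects products and maxima of $n^{O(1)}$ terms, and it absorbs powers of $\log n$. It implies $|Y|\le\sigma\log^Cn$ with *overwhelming* probability, by which we mean at least $1-e^{-c\log^3n}$.

A *field* is a family $p=(p_v)$ of vectors in $\mathbb R^r$ indexed by vertices. Let $p_U$ be the matrix with rows $p_v^\top$, $v\in U$, and set
$$\|p\|_\star=\max_U\frac{\|p_U\|}{\sqrt{|U|+r}}.$$
Decomposing weights $w_v\ge0$ into level sets gives
$$\Big\|\sum_vw_vp_vp_v^\top\Big\|\le\|p\|_\star^2\Big(\sum_vw_v+r\max_vw_v\Big).\tag{5}$$

Our dual certificate is built in the spirit of the golfing scheme of Gross (2011). That scheme uses fresh samples in each round, which a fixed pattern does not offer. We split the Gaussian vectors instead. Let $K=200\lceil\log_2n\rceil$ and write $z=\sum_{k\le K}z^k$, with independent *layers* $z^k_v\sim N(0,I/K)$. Put
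$$Y_u^{k\ell}=Kz_u^kz_u^{\ell\top}-\delta_{k\ell}I,\qquad\text{so that}\qquad z_uz_u^\top-I=K^{-1}\sum_{k,\ell}Y_u^{k\ell}.$$

**Lemma C.1.**

(i) *Let $p$ be a centered Gaussian field such that $\mathrm{Var}(y^\top p_U\theta)\le\sigma^2(|U|+r)/r$ for all $U$ and all unit vectors $y,\theta$. Then $\|p\|_\star\prec\sigma$. In particular, this holds for independent vectors with covariances at most $\sigma^2I$.*

(ii) *Let $u$ range over one side of the graph and $v$ over the other. Let the matrices $\Phi_u$ and the fields $p_u,q_v,x_v$ be jointly independent of $(z_u^\ell)_u$, with $\max_u\|\Phi_u\|,\|p\|_\star,\|q\|_\star,\|x\|_\star\prec1$. Let $0\le w_u\le1/s$ and $\sum_uw_u\le1$. Then for every $k$ the following are $\prec\epsilon$:*

- (a) *$\|\sum_uw_uY_u^{k\ell}\Phi_u\|$ and $\|\sum_uw_uz_u^\ell p_u^\top\|$;*
- (b) *$\|d_a^{-1}\sum_{uv\in E(a)}Y_u^{k\ell}q_vx_v^\top\|$, for a block $a$ on either side;*
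- (c) *the $\star$-norm of the field $v\mapsto\mathrm{av}_vY_u^{k\ell}q_v$ on the free vertices.*

An *edge matrix* is a matrix $W\in\mathbb R^{I\times J}$ supported on $E$. We write $W_{uv}$ for its entry on the edge $uv$, in either order. For a field $x$, let $h_v(x)=e_v/\sqrt{d_v}$ if $v$ is free, and $h_v(x)=e_a\otimes x_v/\sqrt{d_a}$ if $v$ lies in the block $a$. These vectors have one coordinate for each free vertex and $r$ coordinates for each block on the side of $v$. Put $h_v=h_v(z)$ and
$$\tilde W=\sum_{ij\in E}W_{ij}h_ih_j^\top,\qquad \mathrm{cost}(W)=\|\tilde W\|+\max_e|W_e|/\sqrt r .$$
By (C2) and Lemma C.1(a), on each side
$$\Big\|\sum_vd_vh_vh_v^\top-I\Big\|\prec\epsilon,\qquad\max_v\|h_v\|^2\prec1/s.\tag{6}$$

**Lemma C.2.**

(i) *Let $q$ be a field on one side, independent of layer $\ell$ on the other side, with $\|q\|_\star\prec1$. Then the edge matrix $W_{uv}=\langle q_v,Kz_u^\ell\rangle$ has cost $\prec1$.*

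(ii) *The edge matrix $W^0_{ij}=\langle z_i,z_j\rangle$ satisfies $\sigma_{r+1}(\tilde W^0)\le1-\gamma+\epsilon\log^Cn$ with overwhelming probability.*

A *demand* $f$ assigns a vector $f_v\in\mathbb R^r$ to each free vertex and a matrix $f_a\in\mathbb R^{r\times r}$ to each block. Its norm $\|f\|$ is the larger of the $\star$-norm of its vectors and $\max_a\|f_a\|$. A field $p$ and an edge matrix $W$ define demands by
$$\pi(p)_v=p_v,\quad\pi(p)_a=\mathrm{av}_a\,p_vz_v^\top,\qquad(\partial W)_v=\mathrm{av}_vW_{uv}z_u,\quad(\partial W)_a=\mathrm{av}_aW_{uv}z_uz_v^\top .$$
Given a field $x$, put $f^x_a=f_a$ at blocks and $f_v^x=f_vx_v^\top$ at free vertices, and let
$$\mathrm{bal}_x(f)=\frac1m\sum_{\text{row nodes }a}d_af_a^x-\frac1m\sum_{\text{column nodes }b}d_b(f_b^x)^\top .$$
We call $f$ *balanced* if $\mathrm{bal}_z(f)=0$. Every $\partial W$ is balanced.

For $\mathcal S\subseteq[K]$, a random object is *$\mathcal S$-measurable* if it is a function of the layers in $\mathcal S$, and possibly of auxiliary randomness independent of all layers. It is *simple* if this holds with $|\mathcal S|\le K/2$.

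**Lemma C.3.** *Let $f_1,\dots,f_M$ be simple demands, with $M\le n^{O(1)}$. With overwhelming probability the following holds. For every demand $f_0$ such that $f=f_0+\dots+f_M$ is balanced, there is an edge matrix $W$ with $\partial W=f$ and*
$$\mathrm{cost}(W)\le n^6\|f_0\|+\log^Cn\sum_{j\ge1}\|f_j\|.$$

The last lemma is the source of the independence from the condition number. Let $\hat Z_I=D_I^{1/2}Z_I/\sqrt m$ and $G_1=\hat Z_I^\top\hat Z_I$, and define $\hat Z_J,G_2$ in the same way.

**Lemma C.4.** *There is an invertible random matrix $Q$ such that, with overwhelming probability, $QG_2Q^\top=G_1$ and $Q^\top\Sigma'$ is symmetric positive definite. Each of $Q-I$ and $Q^{-1}-I$ is a sum of $\mathcal S$-measurable matrices $M_{\mathcal S}$ with $\sum_{\mathcal S}2^{|\mathcal S|}\|M_{\mathcal S}\|\le\epsilon\log^Cn$.*

### C.2 Proof of Lemma A.3

Let $\mathsf H_I$ have rows $\sqrt{d_i}\,h_i^\top$, and let $\Pi_I$ be the orthogonal projection onto its range. Define $\mathsf H_J,\Pi_J$ likewise, and put $\check W=\Pi_ID_I^{-1/2}WD_J^{-1/2}\Pi_J$. Then
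$$\langle W,H\rangle=\langle\check W,\hat H\rangle\quad(H\in\mathcal L),\qquad\tilde W=\mathsf H_I^\top\check W\mathsf H_J.$$
By (6), the singular values of $\check W$ and $\tilde W$ agree up to a factor $1\pm\epsilon\log^Cn$. Multiplying by $\mathsf H_I^\top$ and $\mathsf H_J^\top$ shows that $\partial W=\pi(p)$ is equivalent to
$$\check W\hat Z_J=\Pi_ID_I^{1/2}p_I/\sqrt m,\qquad\check W^\top\hat Z_I=\Pi_JD_J^{1/2}p_J/\sqrt m .\tag{7}$$

*The target.* Take $Q$ from Lemma C.4 and let $O=\hat Z_IG_1^{-1}Q\hat Z_J^\top$. The matrix $G_1^{-1/2}QG_2^{1/2}$ is orthogonal, and $O^\top\hat L^*=m\hat Z_JQ^\top\Sigma'\hat Z_J^\top$ is positive semidefinite. Hence $O$ is the polar factor of $\hat L^*$. It satisfies $O\hat Z_J=\hat Z_IQ^{-\top}$ and $O^\top\hat Z_I=\hat Z_JQ^\top$. Accordingly, let $p_i=Q^{-1}z_i$ on rows and $p_j=Qz_j$ on columns. Then $\mathrm{bal}_z(\pi(p))=Q^{-1}G_1-G_2Q^\top=0$.

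*The certificate.* Consider the balanced demand
$$\pi(p)-\partial W^0=\pi(p-z)+\big(\pi(z)-\partial W^0\big).$$
The last term has components $-\mathrm{av}_v(z_uz_u^\top-I)z_v$ and $-\mathrm{av}_a(z_uz_u^\top-I)z_vz_v^\top$. Expanded in layers, it is a sum of at most $K^4$ simple demands, each of norm $\prec\epsilon$ by Lemma C.1(b,c).

Expand $\pi(p-z)$ in layers and in the matrices $M_{\mathcal S}$. The terms with $|\mathcal S|\le K/4$ are simple, and by (5) their norms sum to at most $\epsilon\log^Cn$. The other terms have total norm at most $n^{-40}$.

Lemma C.3 now gives $W=W^0+W^1$ with $\partial W=\pi(p)$ and $\mathrm{cost}(W^1)\le\epsilon\log^Cn$. By Lemma C.2(ii), $\sigma_{r+1}(\check W)\le1-\gamma/2$. Also $\max_e|W_e|\le2\sqrt r\log^2n$ except with probability $n^{-20}$, because $\langle z_i,z_j\rangle/\sqrt r$ is subexponential.

By (7), $\check W=O+W_\perp$, where $W_\perp\hat Z_J=0$ and $W_\perp^\top\hat Z_I=0$. The singular values of $\check W$ are $r$ ones together with those of $W_\perp$. Therefore $\|W_\perp\|\le1-\gamma/2$. The subgradient inequality gives
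$$\|\hat L^*+\hat H\|_*-\|\hat L^*\|_*\ge\langle O,\hat H\rangle+\|\hat H_\perp\|_*=\langle W,H\rangle-\langle W_\perp,\hat H_\perp\rangle+\|\hat H_\perp\|_*,$$
and the stated inequality follows.

*The norm.* Suppose $\mathcal N(H)=0$. Define a field $p$ by $D_I^{1/2}p_I=\sqrt m\,\hat H\hat Z_J$ and $D_J^{1/2}p_J=\sqrt m\,\hat H^\top\hat Z_I$. Then $\pi(p)$ is balanced, so by Lemma C.3 it equals some $\partial W$. By (7) and $\hat H_\perp=0$, the matrix $\check W-\hat H$ is orthogonal to $\hat H$. Hence $\|\hat H\|_F^2=\langle W,H\rangle=0$. ∎

### C.3 Proof of Lemma A.4

Let $\zeta$ be an edge matrix with independent standard normal entries. Expand $\partial\zeta$ in layers into simple demands, and condition on the layers.

On each side, the vectors $\mathrm{av}_v\zeta_{uv}z_u^k$ are independent, with covariances of norm $\prec1/s$. So their $\star$-norm is $\prec s^{-1/2}$. By (5) and inequality (T1) of Appendix D, the block components $\mathrm{av}_a\zeta_{uv}z_u^kz_v^{k'\top}$ have norm $\prec\sqrt{r/d_a}\le s^{-1/2}$. By (6) and (T1), also $\|\tilde\zeta\|\prec s^{-1/2}$.

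Lemma C.3 gives $W$ with $\partial W=\partial\zeta$ and cost at most $s^{-1/2}\log^Cn$. By (7), the pairing $\langle\zeta-W,H\rangle$ depends only on $\hat H_\perp$. Thus, with overwhelming probability, all $H\in\mathcal L$ satisfy
$$|\langle\zeta,H\rangle|\le\max_e|W_e|\,\|H\|_1+\|\check\zeta-\check W\|\,\|\hat H_\perp\|_*\le\epsilon\log^Cn\ \mathcal N(H).$$

The variable $\Upsilon=\sup_{\mathcal N(H)\le1}|\langle\zeta,H\rangle|$ never exceeds $\max_e|\zeta_e|$. Since $\epsilon\ge n^{-1/2}$, the exceptional event is negligible for its $L^t$ norm at $t=20\log n$, and this norm is at most $\epsilon\log^Cn$.

Given $z$, apply symmetrization, contraction, and the comparison of random signs with Gaussians (Ledoux and Talagrand, 1991, Lemma 6.3, Theorem 4.12 and Lemma 4.5). They bound the $L^t$ norm of $\sup_{\mathcal N(H)\le1}|\sum_e(\phi_e-\mathbb E\phi_e)(H_e)|$ by a constant times that of $\Upsilon$. Markov's inequality completes the proof. ∎

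### C.4 Proof of Lemma A.5

Condition on $\|z_v\|^2\le\rho$ for all $v$, an event of probability at least $1-n^{-20}$. The vectors remain independent and rotation invariant, with $\mathbb Ez_vz_v^\top\succeq I/2$. Hence, for every nonzero matrix $M$,
$$\mathbb E|z_j^\top Mz_i|\ge\frac{\mathbb E(z_j^\top Mz_i)^2}{\rho\|M\|_F}\ge\frac{\|M\|_F}{4\rho}.\tag{8}$$
Let $A=(A_a)$ be a family of $r\times r$ matrices indexed by nodes, and write $A_v$ for the matrix at the node of $v$. Define
$$|A|_1=\sum_ad_a\|A_a\|_F,\qquad|A|_2^2=\sum_ad_a\|A_a\|_F^2,\qquad\mathcal E(A)=\sum_{ij\in E}|z_j^\top(A_i+A_j^\top)z_i|.$$
Let $\bar{\mathcal E}(A)$ be the expectation of $\mathcal E(A)$ for fixed $A$.

*Step 1: uniform concentration of $\mathcal E$.* Call a vertex *heavy* if $d_v>\sqrt\Delta$, and *light* otherwise. Free vertices are heavy. Let $\mathcal A$ be the convex hull of the following families, where $\|M\|_F\le1$ and unspecified components are zero:

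- for a heavy vertex $u$: $A_v=M/(d_ud_v)$ at its free neighbors $v$;
- for a block $b$: $A_b=M/d_b$;
- for a block $b$: $A_v=(\rho d_bd_v)^{-1}\sum_uz_uz_u^\top M$ at each free $v$, summed over its light neighbors $u\in b$.

Each of these has $|A|_1\le1$ and $|A|_2^2\le1/(s\sqrt\Delta)$. We claim that
$$\sup_{A\in\mathcal A}|\mathcal E(A)-\bar{\mathcal E}(A)|\prec\rho r\Delta^{1/4}s^{-1/2}.\tag{9}$$

Integrate out the vectors in four stages: heavy rows, heavy columns, light rows, light columns. Consider a stage whose vertices have degree at most $D$. Given the vectors of later stages, the relevant part of the current function is a sum $\sum_u\psi_u(A)$ of independent terms. They satisfy $\psi_u(0)=0$ and, by Cauchy–Schwarz,
$$\sum_u|\psi_u(A)-\psi_u(A')|^2\le2\rho^2D\,|A-A'|_2^2.$$

Suppose $A$ ranges over a fixed convex hull of at most $3n$ centered ellipsoids, each of dimension at most $r^2$ and $|\cdot|_2$-radius at most $\sigma$. This set has Gaussian width $\prec r\sigma$. Symmetrization, the Sudakov–Fernique inequality and Gaussian concentration show that the largest deviation in the stage is $\prec\rho r\sigma\sqrt D$.

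In the first two stages use $\mathcal A$, which depends only on the light vectors, with $D=\Delta$ and $\sigma^2=1/(s\sqrt\Delta)$. In the last two use the larger set $\{|A|_1\le1\}$, with $D=\sqrt\Delta$ and $\sigma^2=1/s$. This proves (9).

*Step 2: a Poincaré inequality in $\ell_1$.* Let $H\in\mathcal L$ be nonzero, with $\hat H_\perp=0$. Then $H_{uv}=\langle\dot z_u,z_v\rangle+\langle z_u,\dot z_v\rangle$, where $\dot z_v=A_az_v$ on each block $a$. Choose this representation so as to minimize
$$|\dot z|=\sum_{v\text{ free}}d_v\|\dot z_v\|+\sum_{a\text{ block}}d_a\|A_a\|_F .$$
We show that $|\dot z|\le\rho^C\|H\|_1$. Normalize so that $|\dot z|=1$.

At a free vertex put $A_v=-\mathrm{av}_vz_u\dot z_u^\top$. Splitting this average into heavy and light neighbors shows that $A\in3\rho\mathcal A$. The vector $y_v=\dot z_v-A_vz_v$ equals
$$y_v=\mathrm{av}_vH_{uv}z_u-\mathrm{av}_v(z_uz_u^\top-I)\dot z_v.$$
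By Lemma C.1(a), $\sum_vd_v\|y_v\|\le2\sqrt\rho\|H\|_1+\epsilon\log^Cn$. Moreover $\mathcal E(A)\le\|H\|_1+\sqrt\rho\sum_vd_v\|y_v\|$. With (8) and (9), we obtain
$$\sum_{ij\in E}\|A_i+A_j^\top\|_F+\sum_vd_v\|y_v\|\le\rho^C\big(\|H\|_1+\Delta^{1/4}s^{-1/2}\big).$$

Let $A'$ equal $A$ on row nodes and $-A^\top$ on column nodes. Let $G$ be its entrywise median, weighted by degree. By (C3), the node graph has conductance at least $\gamma/2$. Applying this to the level sets of each entry gives
$$|A'-G|_1\le\frac{2r}\gamma\sum_{ij\in E}\|A_i+A_j^\top\|_F.$$
Replacing $\dot z_i$ by $\dot z_i-Gz_i$ and $\dot z_j$ by $\dot z_j+G^\top z_j$ does not change $H$. By minimality,
$$1\le\sqrt\rho\,|A'-G|_1+\sum_vd_v\|y_v\|\le\rho^C\big(\|H\|_1+\Delta^{1/4}s^{-1/2}\big).$$
The hypothesis on $s$ makes $\rho^C\Delta^{1/4}s^{-1/2}\le1/2$, which proves the claim.

*Step 3: conclusion.* Split a general $H\in\mathcal L$ as $H_T+H_\perp$, where $H_\perp=D_I^{-1/2}\hat H_\perp D_J^{-1/2}$. Both parts lie in $\mathcal L$. Step 2 gives
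$$\sum_{e\in\Lambda}|(H_T)_e|\le\alpha'\rho|\dot z|\le\alpha'\rho^C\|H_T\|_1.$$

By the singular value decomposition, $H_\perp$ is a combination, with total weight $\|\hat H_\perp\|_*$, of matrices $xy^\top\in\mathcal L$ with $\sum_id_ix_i^2=\sum_jd_jy_j^2=1$. By (6), $x_i^2\le2\rho\,\mathrm{av}_ax_v^2$ for $i\in a$, and likewise for $y$. Cauchy–Schwarz then gives
$$\|H_\perp\|_1\le\|\hat H_\perp\|_*,\qquad\sum_{e\in\Lambda}|(H_\perp)_e|\le2\alpha'\rho\|\hat H_\perp\|_*.$$
Since $\|H_T\|_1\le\|H\|_1+\|H_\perp\|_1$, the lemma follows. ∎

## D Proofs of Lemmas C.1–C.4

We use three standard facts. All matrices have dimension $n^{O(1)}$.

**(T1)** For fixed matrices $M_i$ and independent standard normal $\zeta_i$ (Tropp, 2015, Theorem 4.1.1),
$$\Big\|\sum_i\zeta_iM_i\Big\|\prec\Big\|\sum_iM_iM_i^\top\Big\|^{1/2}+\Big\|\sum_iM_i^\top M_i\Big\|^{1/2}.$$

**(T2)** Let $y_i$ be independent random vectors with $\|\sum_i\mathbb Ey_iy_i^\top\|\le1$ and $\max_i\|y_i\|\prec\epsilon\le1$. Then $\|\sum_i(y_iy_i^\top-\mathbb Ey_iy_i^\top)\|\prec\epsilon$. This follows from symmetrization and (T1), as in Rudelson (1999).

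**(T3)** Let $\xi_u,\xi_u'$ be independent standard Gaussian vectors, and let $T_u$ be linear maps into a normed space. Every $L^t$ norm of $\|\sum_uT_u(\xi_u\xi_u^\top-I)\|$ is at most twice that of $\|\sum_uT_u(\xi_u'\xi_u^\top)\|$. Indeed, by Jensen's inequality we may replace $I$ by $\xi_u'\xi_u'^\top$, and then pass to the independent pair $(\xi_u\pm\xi_u')/\sqrt2$.

### D.1 Proof of Lemma C.1

(i) Fix a size $j$ and a unit vector $\theta$. The variable $\max_{|U|=j}\|p_U\theta\|$ is at most $\sqrt j\max_v|\langle p_v,\theta\rangle|$, so its mean is at most $C\sigma\sqrt{j\log n}$. It is a supremum of Gaussians with variances at most $\sigma^2(j+r)/r$. Apply Gaussian concentration and a union bound over a $\frac12$-net of $5^r$ vectors $\theta$. This gives $\max_{|U|=j}\|p_U\|\prec\sigma\sqrt{j+r}$. Now maximize over $j$.

(ii) We may replace $Y_u^{k\ell}$ by $\xi_u'\xi_u^\top$, where $\xi$ is standard and independent of everything else. This is immediate for $k\ne\ell$, and follows from (T3) for $k=\ell$. Condition on everything except $\xi$. Normalize so that $\|\xi'\|_\star$ and all norms in the hypothesis are at most one. By (T1) and (5), any $r\times r$ matrices $M_u$ satisfy
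$$\Big\|\sum_u\xi_u'\xi_u^\top M_u\Big\|\prec\sqrt r\,\Big(\Big\|\sum_uM_u^\top M_u\Big\|^{1/2}+\max_u\|M_u\|_F\Big).\tag{10}$$

The first bound in (a) is (10) with $M_u=w_u\Phi_u$. For the second, the two variances in (T1) are $\sum_uw_u^2\|p_u\|^2$ and $r\|\sum_uw_u^2p_up_u^\top\|$. Both are at most $2r/s$.

For (b), take $M_u=d_a^{-1}\sum_{v:\,uv\in E(a)}q_vx_v^\top$. Every vertex has at most $d_a/s$ edges in $E(a)$, and $r\le d_a/s$. Hence
$$M_u^\top M_u\preceq\frac2{sd_a}\sum_{v:\,uv\in E(a)}x_vx_v^\top .$$
By (5), both $\|\sum_uM_u^\top M_u\|$ and $\|M_u\|_F^2$ are at most $4/s$. Apply (10).

For (c), the variance that appears in part (i) is
$$\sum_u\langle\theta,\xi_u'\rangle^2\Big\|\sum_{v\in U,\,v\sim u}\frac{y_vq_v}{d_v}\Big\|^2\le(|U|+r)\sum_{v\in U}\frac{y_v^2}{d_v^2}\sum_{u\sim v}\langle\theta,\xi_u'\rangle^2\le\frac{2(|U|+r)}s .$$
So (i) applies with $\sigma^2=2\epsilon^2$. ∎

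### D.2 Proof of Lemma C.2

Let $A_v$, for $v$ on one side, be matrices with $r$ columns. Let $\bar A$ be the concatenation of the matrices $d_a^{-1/2}\sum_{v\in a}A_v$ over the nodes of that side. Call the family *admissible* if
$$\Big\|\sum_v\frac{A_vA_v^\top}{d_v+r}\Big\|\prec1,\qquad\max_v\frac{\|A_v\|_F^2}{d_v}\prec\epsilon^2,\qquad\|\bar A\|\prec1 .$$
Let $A$ be admissible and $\|x\|_\star\prec1$. Let $\xi$ be a standard Gaussian field independent of $(A,x)$, and set $M(x)=\sum_vA_v\xi_vh_v(x)^\top$. We record three estimates.

1. $\|M(x)\|\prec1$, and the part of $M(x)$ in the block columns has norm $\prec\epsilon$. Indeed, the variances in (T1) are $\sum_v\|h_v(x)\|^2A_vA_v^\top$ and $\sum_v\|A_v\|_F^2h_v(x)h_v(x)^\top$. The second has norm $\prec\epsilon^2$ by (5). In the first, $(d_v+r)\|h_v(x)\|^2$ is at most $2$ at free vertices and $\prec\epsilon^2$ on blocks.
2. The block columns of $M(\xi)$ differ from those of $\bar A$ by a matrix of norm $\prec\epsilon$. This follows from (T3) and estimate 1.
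3. $\|M(\xi)M(\xi)^\top-\bar A\bar A^\top\|\prec\epsilon$. For the block columns use estimate 2. For the free columns apply (T2) to $y_v=A_v\xi_v/\sqrt{d_v}$.

Next, for a field $q$ on the rows with $\|q\|_\star\prec1$, the family $A_j=\sum_{i\sim j}h_iq_i^\top$ is admissible. To see this, normalize $\|q\|_\star\le1$. Cauchy–Schwarz and (5) give
$$A_jA_j^\top\preceq(d_j+r)\sum_{i\sim j}h_ih_i^\top,\qquad\bar A\bar A^\top\preceq2\sum_id_ih_ih_i^\top,$$
so the first and third conditions follow from (6). The second follows from (C1), (C2) and
$$\|A_j\|_F^2\le\sum_a\big(e(j,a)+r\big)\sum_{i\in a,\ i\sim j}\|h_i\|^2 .$$

For (i), assume by symmetry that $q$ lives on the rows. On the columns take $\xi=\sqrt Kz^\ell$ and $x=z-z^\ell$. Then $\tilde W$ is $\sqrt KM(x)$ plus the block columns of $M(\xi)$, so $\|\tilde W\|\prec1$. Given $q$, each entry of $W$ is Gaussian with variance $K\|q_i\|^2\prec r$.

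For (ii), take $q=z$ on the rows and $\xi=z$ on the columns. By estimate 3, the squared singular values of $\tilde W^0$ and $\bar A$ differ by $\prec\epsilon$. Now
$$\bar A^\top=\sum_iA_i'z_ih_i^\top,\qquad A_i'=\sum_b\frac{e(i,b)}{\sqrt{d_b}}\,e_b\otimes I_r.$$
The deterministic family $A'$ is admissible, by Cauchy–Schwarz and (C1). Its matrix $\bar A'$ is the normalized biadjacency matrix of the node graph tensored with $I_r$. Hence $\sigma_{r+1}(\bar A')\le1-\gamma$, and a second use of estimate 3 finishes the proof. ∎

### D.3 Proof of Lemma C.3

For an $r\times r$ matrix $M$, let $\mathrm{gr}(M)$ be the demand equal to $KMz_i^1$ at free rows, to $M$ at row blocks, and to zero on the columns. It serves to absorb imbalance. If $\bar z$ is the sum of a set of layers that includes the first, Lemma C.1(a) with weights $d_i/m$ gives
$$\mathrm{bal}_{\bar z}(\mathrm{gr}(M))=M(I+\Theta),\qquad\|\Theta\|\prec\epsilon,\tag{11}$$
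where $\Theta$ does not depend on $M$.

**Lemma D.1.** *Let $1\in\mathcal S$ and $\ell\notin\mathcal S$. Let $f$ be an $\mathcal S$-measurable demand with $\|f\|\le1$. Then*
$$f=\partial W+\mathrm{gr}(M)+\sum_{k,k'}f^{kk'},$$
*where $\mathrm{cost}(W)\prec1$, $\|f^{kk'}\|\prec\epsilon$, and $f^{kk'}$ is $\mathcal S\cup\{\ell,k,k'\}$-measurable.*

*Proof.* Let $\bar z=\sum_{k\in\mathcal S}z^k$ and $g=Kz^\ell$, so that $z_ug_u^\top=I+\sum_kY_u^{k\ell}$. Put $M=\mathrm{bal}_{\bar z}(f)$ and $f'=f-\mathrm{gr}(M)$. By (5) and (11), $\|f'\|\prec1$ and $\|\mathrm{bal}_{\bar z}(f')\|\prec\epsilon$.

Let $p$ equal $f'$ at free vertices and zero on blocks. Let $F_a$ equal $f'_a$ at blocks and zero at free nodes. Let $M'_a$ equal $\mathrm{bal}_{\bar z}(f')$ at row nodes and zero at column nodes. We first solve the following system for matrices $\Phi_a$, where $\Phi_u$ denotes the matrix at the node of $u$:
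$$\Phi_a+\mathrm{av}_a\Phi_u^\top=\Psi_a:=F_a-\mathrm{av}_a\bar z_up_u^\top-M_a'.\tag{12}$$

Replace $\Phi$ and $\Psi$ by their negative transposes on the column nodes. Then (12) reads $(I-P)\Phi=\Psi$, where $P$ is the random walk on nodes. By the choice of $M'$, the right side has stationary mean zero. A solution is $\frac12\sum_{j\ge0}(\frac{I+P}2)^j\Psi$. By (C3), the $j$th term has norm at most $\min\{1,n(1-\gamma/2)^j\}\max_a\|\Psi_a\|$ at every node. Undoing the replacement, we get an $\mathcal S$-measurable solution of (12) with $\max_a\|\Phi_a\|\prec1$.

Define
$$q_v=p_v+\Phi_vg_v,\qquad W_{uv}=\langle q_v,g_u\rangle+\langle q_u,g_v\rangle .$$
By Lemma C.1(i), $\|q\|_\star\prec1$. The part of $q$ on either side is independent of layer $\ell$ on the other side. So $\mathrm{cost}(W)\prec1$ by Lemma C.2(i).

It remains to compute $\partial W$. By (12), $\Phi_a+\mathrm{av}_az_uq_u^\top=F_a+\Xi_a$, where
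$$\Xi_a=-M_a'+\sum_{k\notin\mathcal S}\mathrm{av}_az_u^kp_u^\top+\sum_k\mathrm{av}_aY_u^{k\ell}\Phi_u^\top .$$
At a free vertex and at a block, respectively, this gives
$$(\partial W)_v=p_v+\Xi_vg_v+\sum_k\mathrm{av}_vY_u^{k\ell}q_v,$$
$$(\partial W)_a=F_a+\Xi_a+\sum_k\mathrm{av}_a\Big[Y_u^{k\ell}q_vz_v^\top+\big(Y_v^{k\ell}q_uz_u^\top\big)^\top+\big(Y_v^{k\ell}\Phi_v^\top\big)^\top\Big].$$
The leading terms form $f'$. In the others, expand the remaining factor $z$ as $\sum_{k'}z^{k'}$. Every resulting term has the required measurability.

Each summand of $\Xi_a$ has norm $\prec\epsilon$, by (11) and Lemma C.1(a). It is independent of $g$ on the side of $a$, so Lemma C.1(i) bounds its contribution to $\Xi_vg_v$. The remaining terms are covered by Lemma C.1(a,b,c). ∎

*Proof of Lemma C.3.* Apply Lemma D.1 to a normalized simple demand, then to each normalized remainder, and so on, for $\lceil20\log_2n\rceil$ rounds. A round adds at most three layers, so an unused layer is always available. There are $e^{O(\log n\log\log n)}$ applications in total.

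With overwhelming probability, in every application the cost is at most $\log^Cn$ times the input norm, and the norms of the remainders sum to at most half the input norm. Hence a simple demand $f$ can be written as $\partial W+\mathrm{gr}(M)+f''$, with
$$\mathrm{cost}(W)\le\log^Cn\,\|f\|,\qquad\|f''\|\le n^{-20}\|f\|.$$

Do this also for the at most $n^3$ deterministic demands with a single coordinate equal to one. The coordinates of any demand $f$ are at most $n\|f\|$ in absolute value. By linearity, every demand has a decomposition with cost at most $n^5\|f\|$ and remainder at most $n^{-16}\|f\|$. Iterating, every demand equals $\partial W+\mathrm{gr}(M)$ exactly, with cost at most $n^6\|f\|$.

Use this for $f_0$ and for the remainders of $f_1,\dots,f_M$. We obtain $f=\partial W+\mathrm{gr}(M_0)$ for some matrix $M_0$, with the stated cost. Since $f$ and $\partial W$ are balanced, (11) with $\bar z=z$ forces $M_0=0$. ∎

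### D.4 Proof of Lemma C.4

For a bounded $r\times r$ matrix $M$ that is a function of the layers, define
$$\|M\|_{\mathfrak A}=\inf\sum_{\mathcal S}2^{|\mathcal S|}\operatorname{ess\,sup}\|M_{\mathcal S}\|,$$
where the infimum is over decompositions of $M$ into $\mathcal S$-measurable terms. This norm is submultiplicative and invariant under transposition. It is equivalent to the supremum norm, and so it is complete. Call $M$ *small* if $\|M\|_{\mathfrak A}\le\epsilon\log^Cn$.

Each of $G_1$, $G_2$, $Z_1^\top Z_1/n_1$ and $Z_2^\top Z_2/n_2$ has the form $I+K^{-1}\sum_{k,\ell}\sum_uw_uY_u^{k\ell}$. Replace a term $\sum_uw_uY_u^{k\ell}$ by zero whenever its norm exceeds $\epsilon\log^Cn$. By Lemma C.1(a), with overwhelming probability nothing changes. After this modification, the four matrices differ from $I$ by small matrices. By power series, so do $N_i^{\pm1}$ and $N_iG_iN_i=:I+\Theta_i$.

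Let $\sigma_1,\dots,\sigma_r$ be the diagonal entries of $\Sigma$. Let $\mathcal T$ multiply entry $(i,j)$ of a matrix by $\sigma_j/(\sigma_i+\sigma_j)$. For $i\ne j$ this number is $\Pr(\sigma_i\tau_i<\sigma_j\tau_j)$, where the $\tau_i$ are independent standard exponentials. Thus $\mathcal T$ is half the diagonal part plus an average of permuted triangular truncations. A triangular truncation splits dyadically into $\lceil\log_2r\rceil$ contractions. So $\mathcal T$ has norm at most $\log_2r+2$, both for $\|\cdot\|$ and for $\|\cdot\|_{\mathfrak A}$, whatever $\Sigma$ is.

Consequently, the map
$$\Gamma\mapsto\mathcal T\big[\Theta_1-\Theta_2-\Gamma\Theta_2-\Theta_2\Gamma^\top-\Gamma(I+\Theta_2)\Gamma^\top\big]$$
is a contraction of a ball of radius $\epsilon\log^Cn$. Let $\Gamma$ be its fixed point.

For symmetric $B$, we have $\mathcal TB+(\mathcal TB)^\top=B$, and $(\mathcal TB)^\top\Sigma$ is symmetric. The first identity gives
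$$(I+\Gamma)(I+\Theta_2)(I+\Gamma)^\top=I+\Theta_1.$$
The second shows that $(I+t\Gamma)^\top\Sigma$ is symmetric for $0\le t\le1$. It is invertible along this path and positive definite at $t=0$, hence also at $t=1$.

Now let $Q=N_1^{-1}(I+\Gamma)N_2$. Then $QG_2Q^\top=G_1$, and $Q^\top\Sigma'$ is a positive multiple of $N_2(I+\Gamma)^\top\Sigma N_2$. Both $Q-I$ and $Q^{-1}-I$ are small. ∎
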